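# On one-direction qualifications and positive multipliers in directionally differentiable multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local Pareto minima of finite-dimensional problems whose objectives and active inequality constraints have convex Dini derivatives, and whose equality constraints have linear ones. Giorgi, Jiménez and Novo obtained positive multipliers for all the objectives when these are Hadamard differentiable, every critical direction is tangent to certain level sets, and certain cones generated by subdifferentials are closed. We weaken all three hypotheses. For each objective, one tangent direction in the relative interior of the critical cone is enough, and closedness is needed along a single face. Dini differentiability suffices if the tangent cone is replaced by a suitable subcone. When the tangent cone in use lies in the linearized cone, our conditions are necessary and sufficient for a given multiplier to be positive under all changes of the corresponding objective that preserve its differentiability class, the Pareto minimality and the critical cone. For Fréchet differentiable problems we also find the weakest qualification that can be written with the cones used by Maeda.

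**Keywords.** Pareto minimum, positive multipliers, weakest constraint qualification, critical cone, Dini derivative, Hadamard derivative, Baire category.

**Mathematics Subject Classification.** 90C29, 90C46.

## 1. Introduction

A multiplier rule involves all the objectives of a problem only if all their multipliers are positive. At a Pareto minimum, regularity of the constraints does not ensure this, as the unconstrained problem with $f(x)=(x,x^2)$ shows at the origin. Qualifications that also involve the objectives are therefore used.

Maeda [10] introduced such qualifications for differentiable problems. Let $S^i$ be the set of feasible points at which no objective, except possibly the $i$-th, is worse than at $x_0$. Let $C$ be the cone of critical directions. Maeda's generalized Abadie qualification requires the whole of $C$ to be tangent to each $S^i$. His generalized Guignard qualification uses the closed convex hulls of the tangent cones.

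Giorgi, Jiménez and Novo [3, Th. 4.3] extended this result to functions with convex directional derivatives. They assume Hadamard differentiable objectives and the generalized Abadie qualification, or Fréchet differentiable objectives and the generalized Guignard qualification. They also assume that $p$ cones $D_i$, generated by subdifferentials, are closed, and they show that this assumption cannot be omitted. Related theorems cover set constraints [9], locally Lipschitz data [4] and convex semi-infinite problems [5].

Burachik and Rizvi [1] obtained positive multipliers under other regularity conditions, at properly efficient points in the sense of Geoffrion. Haeser and Ramos [7] and Stein and Volk [15] determined weakest constraint qualifications, in the sense of Gould and Tolle [6], for differentiable multiobjective problems. In [15], positivity is obtained at proper Pareto points and at strict Pareto points of order one. The idea of imposing regularity along one critical direction appears in the work of Gfrerer [2]; see also Mao and Ye [11]. There it takes the form of directional metric subregularity, an estimate on a whole conic neighborhood of the direction.

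Here we deal with arbitrary local Pareto minima, under the same convexity of the derivatives as in [3].

- Theorem 4.1 contains Theorems 4.3 and 4.6 of [3]. It needs at most one tangent direction for each objective, chosen in the relative interior of $C$, and closedness of $D_i$ along one face. It covers Dini differentiable objectives by means of smaller tangent cones.
- Theorem 4.2 is a converse, valid when the tangent cone in use lies in the linearized cone. It shows that these hypotheses are the weakest possible when one objective varies and $C$ is kept fixed.
- Theorem 4.3 concerns Fréchet differentiable problems and lets all the data vary. It gives the weakest qualification that depends only on $C$ and on the tangent cones to $S^1,\dots,S^p$.

Section 2 finds the tangent cone appropriate to each class of objectives. Section 3 introduces the qualifications and compares them with earlier ones. Section 4 contains the optimality conditions, their converses and two examples.

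## 2. Notations and preliminaries

For $M\subset\mathbb R^n$, the symbols $\operatorname{cl}M$, $\operatorname{co}M$, $\operatorname{cone}M$, $\operatorname{lin}M$ and $\operatorname{ri}M$ stand for the closure, convex hull, generated cone, linear span and relative interior. We write
$$M^*=\{\xi:\langle\xi,x\rangle\le0\ \ \forall x\in M\},\qquad M^\perp=M^*\cap(-M^*).$$
All cones contain the origin, and inequalities between vectors are componentwise. Standard facts of convex analysis are taken from [13].

The Dini derivative of $u:\mathbb R^n\to\mathbb R$ at $x_0$ is
$$Du(x_0,v)=\lim_{t\to0^+}\frac{u(x_0+tv)-u(x_0)}t .$$
The function is Dini differentiable at $x_0$ if this limit exists and is finite for every $v$. It is Hadamard differentiable if, moreover, $(u(x_0+tw)-u(x_0))/t\to Du(x_0,v)$ as $(t,w)\to(0^+,v)$.

**Definition 2.1.** A function is of *type 1* if it is Dini differentiable at $x_0$. It is of *type 2* if, in addition, it is continuous on a neighborhood of $x_0$. It is of *type 3* if it is Hadamard differentiable at $x_0$.

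For $x_0\in M$, the tangent cone and the cone of linear directions are
$$T(M,x_0)=\{v:\exists t_k\to0^+,\ \exists v_k\to v,\ x_0+t_kv_k\in M\},$$
$$Z(M,x_0)=\{v:x_0+tv\in M\text{ for all small }t>0\}.$$

**Definition 2.2.** A closed cone $E$ is *self-tangent* for $M$ at $x_0$ if
$$E\subset T\big((\operatorname{cl}M)\cap(x_0+E),x_0\big).$$
We associate a closed cone with each type:

(a) $T_1(M,x_0)=\operatorname{cl}\{v:\exists t_k\to0^+,\ x_0+t_kv\in M\}$;

(b) $T_2(M,x_0)$ is the closure of the union of all the self-tangent cones;

(c) $T_3(M,x_0)=T(M,x_0)$.

Tangent cones are closed and increase with the set. Hence $T_2(M,x_0)$ is itself self-tangent.

**Proposition 2.1.**

(a) $\operatorname{cl}Z(M,x_0)\subset T_1(M,x_0)\subset T_2(M,x_0)\subset T_3(M,x_0)$.

(b) Let $V$ be a subspace such that $M\subset x_0+V$ near $x_0$. Then the interior $O$ of $T(M,x_0)$ relative to $V$ is contained in $T_2(M,x_0)$.

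*Proof.* (a) If $x_0+t_kv\in M$ with $t_k\to0^+$, the ray generated by $v$ is self-tangent. The other inclusions follow from the definitions.

(b) Let $v\in O$, and let $x_0+t_kv_k\in M$ with $t_k\to0^+$ and $v_k\to v$. For large $k$ we have $v_k\in V$, and so $v_k\in O$. Thus $\operatorname{cl}O$ is self-tangent whenever $O\neq\emptyset$. ∎

The three cones are different. For $M=\{0\}\cup\{k^{-1}(\cos k,\sin k):k\in\mathbb N\}$ and $x_0=0$, we have $T_1=\{0\}$ and $T_2=\mathbb R^2$. For the parabola $y=x^2$, the cone $T_3$ at the origin is the $x$-axis. This axis meets the parabola only at the origin, so $T_2=\{0\}$.

The next proof is a kernel argument of Cantor–Bendixson type.

**Lemma 2.1.** There is a closed set $N$ such that $N\cap\operatorname{cl}M=\{x_0\}$ and $\mathbb R^n\setminus T_2(M,x_0)\subset Z(N,x_0)$.

*Proof.* Take $x_0=0$ and put $\bar M=\operatorname{cl}M$. Call a closed cone $L$ *thin* if $0$ is an isolated point of $L\cap\bar M$. Let $U$ be the union of all the open sets that can be covered by countably many thin cones. By the Lindelöf property, $U\subset\bigcup_kL_k$ for a sequence of thin cones $L_k$. The set $U$ is open and invariant under positive dilations, so $E=(\mathbb R^n\setminus U)\cup\{0\}$ is a closed cone.

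We claim that $E$ is self-tangent. Otherwise there are $v\in E$ and a closed ball $B$ centered at $v$ which does not meet $T(\bar M\cap E,0)$. In particular $0\notin B$, so $L=E\cap\operatorname{cone}B$ is a closed cone.

The cone $L$ is thin. Indeed, suppose that nonzero points $t_kb_k\in\bar M\cap E$, with $b_k\in B$ and $t_k>0$, tend to $0$. Then $t_k\to0^+$, and a cluster point of $(b_k)$ lies in $B\cap T(\bar M\cap E,0)$, which is empty.

Now $\operatorname{int}B\subset L\cup\bigcup_kL_k$, so $v\in U$. This is impossible because $v\in E\setminus\{0\}$, and the claim is proved. It follows that $\mathbb R^n\setminus T_2(M,0)\subset U$.

Choose $\delta_k\in(0,1/k)$ so that $N_k=\{x\in L_k:\|x\|\le\delta_k\}$ meets $\bar M$ only at $0$. The set $N=\bigcup_kN_k$ is closed, since $\delta_k\to0$, and it has the required properties. ∎

We can now identify the derivatives of the functions of each type that have a minimum on $M$. For $s=3$ the construction adapts the classical one in [6] and [14, Th. 6.11]. For $s=2$ we use a category argument of the kind that goes back to Osgood [12].

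**Proposition 2.2.** Let $s\in\{1,2,3\}$, and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous and positively homogeneous. The following statements are equivalent:

(a) $\varphi\ge0$ on $T_s(M,x_0)$;

(b) $\varphi=Du(x_0,\cdot)$ for a function $u$ of type $s$ that has a local minimum on $M$ at $x_0$.

In (b), $u$ can be chosen continuous at $x_0$, with $u(x)>u(x_0)$ for all $x\in M\setminus\{x_0\}$. If $s=3$ and $\varphi$ is convex, it can also be chosen convex.

*Proof.* We may take $x_0=0$ and $u(0)=0$.

(b) ⇒ (a). For $s=1$ and $s=3$, pass to the limit in the difference quotients and use the continuity of $\varphi$.

Let $s=2$ and $E=T_2(M,0)$. Choose $\delta>0$ so that, within the ball $\|x\|<\delta$, the function $u$ is continuous and is nonnegative on $M$, hence on $\operatorname{cl}M$. If (a) fails, then
$$O=\{v\in E:\|v\|<1,\ \varphi(v)<0\}$$
is a nonempty relatively open subset of the closed set $E$. It is therefore a Baire space. It is covered by the relatively closed sets
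$$F_k=\{v\in O:u(tv)\le-t/k\ \ \forall t\in(0,\delta/k)\},\qquad k\in\mathbb N.$$
So some $F_k$ is a neighborhood in $E$ of one of its points $v$.

Since $E$ is self-tangent, there are $t_l\to0^+$ and $v_l\to v$ with $t_lv_l\in(\operatorname{cl}M)\cap E$. Then $v_l\in E$, and thus $v_l\in F_k$ for large $l$. This gives $u(t_lv_l)<0$ for large $l$, a contradiction.

(a) ⇒ (b). Put $\varphi^-=\max\{-\varphi,0\}$. For $s=1,2$ define
$$u(x)=\varphi(x)+\chi(x)\varphi^-(x)+\|x\|^2 .$$
If $s=1$, let $\chi$ be the characteristic function of $M$. If $s=2$, take $N$ from Lemma 2.1 and let
$$\chi(0)=0,\qquad \chi(x)=\frac{\operatorname{dist}(x,N)}{\operatorname{dist}(x,N)+\operatorname{dist}(x,M)}\quad(x\ne0).$$
In both cases $0\le\chi\le1$, so $u$ is continuous at $0$. For $s=2$ it is continuous everywhere. On $M\setminus\{0\}$ we have $\chi=1$, and so $u>0$.

If $v\in T_s(M,0)$, then $\varphi^-(tv)=0$ for all $t>0$. Otherwise $\chi(tv)=0$ for all small $t>0$. Hence $Du(0,\cdot)=\varphi$.

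For $s=3$ put
$$\omega(t)=\sup\big(\{0\}\cup\{\varphi^-(x)/\|x\|:x\in M,\ 0<\|x\|\le t\}\big).$$
This function is bounded and nondecreasing. By (a) and the compactness of the unit sphere, $\omega(t)\to0$ as $t\to0^+$. The function $\rho(x)=\int_0^{2\|x\|}\omega(t)\,dt$ is convex and satisfies
$$\|x\|\,\omega(\|x\|)\le\rho(x)\le2\|x\|\,\omega(2\|x\|).$$
Therefore $u=\varphi+\rho+\|\cdot\|^2$ has all the required properties. ∎

From now on we consider the problem
$$\text{(MOP)}\qquad\operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n:g(x)\le0,\ h(x)=0\},$$
where $f$, $g$ and $h$ take values in $\mathbb R^p$, $\mathbb R^m$ and $\mathbb R^r$. We fix $x_0\in S$ and put $I=\{1,\dots,p\}$ and $J_0=\{j:g_j(x_0)=0\}$. We write $x_0\in\operatorname{LMin}(f,S)$ if no $x\in S$ near $x_0$ satisfies $f(x)\le f(x_0)$ and $f(x)\ne f(x_0)$.

**Standing assumption.** The functions $f_i$, $i\in I$, and $g_j$, $j\in J_0$, are Dini differentiable at $x_0$ with convex derivatives. Each $h_k$ has a linear Dini derivative $\langle\nabla h_k(x_0),\cdot\rangle$.

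The sublinear functions $\varphi_i=Df_i(x_0,\cdot)$ and $Dg_j(x_0,\cdot)$ are the support functions of nonempty compact convex sets, the Dini subdifferentials $A_i=\partial_Df_i(x_0)$ and $B_j=\partial_Dg_j(x_0)$. Define
$$S^i=\{x\in S:f_j(x)\le f_j(x_0)\ \ \forall j\ne i\},\qquad S^0=\{x\in S:f(x)\le f(x_0)\},$$
$$C(S)=\{v:Dg_j(x_0,v)\le0\ \ \forall j\in J_0,\ Dh(x_0,v)=0\},$$
$$C^i=\{v\in C(S):\varphi_j(v)\le0\ \ \forall j\ne i\},\qquad C=\{v\in C(S):\varphi_j(v)\le0\ \ \forall j\in I\},$$
$$D_i=\sum_{j\ne i}\operatorname{cone}A_j+\sum_{j\in J_0}\operatorname{cone}B_j+\operatorname{lin}\{\nabla h_k(x_0):k=1,\dots,r\}.$$
The linearized cone $C^i$ and the *critical cone* $C$ are denoted by $C(S^i)$ and $C(S^0)$ in [3]. Note that $C^i=D_i^*$ and $D_i\subset C^*$.

A *multiplier vector* is a triple $(\lambda,\mu,\nu)$ with $\lambda\ge0$, $\mu\ge0$, $\mu_j=0$ for $j\notin J_0$, and
$$\sum_{i\in I}\lambda_iDf_i(x_0,v)+\sum_{j\in J_0}\mu_jDg_j(x_0,v)+\sum_{k=1}^r\nu_k\langle\nabla h_k(x_0),v\rangle\ge0\quad\forall v\in\mathbb R^n.\tag{1}$$
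Equivalently, $0\in\sum\lambda_iA_i+\sum\mu_jB_j+\sum\nu_k\nabla h_k(x_0)$. The following facts are standard.

**Proposition 2.3.**

(a) A multiplier vector with $\lambda_i>0$ exists if and only if $A_i\cap(-D_i)\ne\emptyset$. If this holds for every $i$, there is one with $\lambda>0$.

(b) $\varphi_i\ge0$ on $C^i$ if and only if $A_i\cap(-\operatorname{cl}D_i)\ne\emptyset$.

*Proof.* (a) For the first assertion, divide by $\lambda_i$. For the second, add $p$ inequalities of the form (1).

(b) If $0$ is not in the closed convex set $A_i+\operatorname{cl}D_i$, strong separation gives $v\in D_i^*$ with $\varphi_i(v)<0$. Conversely, if $a\in A_i\cap(-\operatorname{cl}D_i)$, then $\varphi_i\ge\langle a,\cdot\rangle\ge0$ on $C^i$. ∎

## 3. One-direction qualifications in multiobjective optimization

For each $i\in I$, fix a type $s_i$ that $f_i$ possesses and put
$$K_i=T_{s_i}(S^i,x_0).$$
Different objectives may have different types. For a Hadamard differentiable objective we can take the ordinary tangent cone.

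**Definition 3.1.** For $i\in I$ we consider the following conditions.

1. **One-direction Abadie (ODA)$_i$:** $\dim C<\dim C^i$, or $K_i\cap\operatorname{ri}C\ne\emptyset$.
2. **One-direction Guignard (ODG)$_i$:** $\dim C<\dim C^i$, or $(\operatorname{cl}\operatorname{co}K_i)\cap\operatorname{ri}C\ne\emptyset$.
3. **Facial closedness (FC)$_i$:** $C$ is a subspace, or $(\operatorname{cl}D_i)\cap C^\perp\subset D_i$.

In the terminology used in [5], the last inclusion says that $D_i$ is closed regarding $C^\perp$.

**Lemma 3.1.** Let $P$ be a closed convex cone, $\varphi:\mathbb R^n\to\mathbb R$ a sublinear function, and $Q=\{v\in P:\varphi(v)\le0\}$. If $\varphi(w)<0$ for some $w\in P$, then $\dim Q=\dim P$ and $\varphi<0$ on $\operatorname{ri}Q$.

*Proof.* For $y\in P$ and small $\varepsilon>0$, both $w$ and $w+\varepsilon y$ lie in $Q$. Hence $P\subset\operatorname{lin}Q$. For $v\in\operatorname{ri}Q$ and small $\varepsilon>0$, we have $v-\varepsilon w\in Q$. Therefore $\varphi(v)\le\varphi(v-\varepsilon w)+\varepsilon\varphi(w)<0$. ∎

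Taking $P=C$ and $\varphi$ linear, we obtain
$$\langle\xi,v\rangle<0\qquad\forall\xi\in C^*\setminus C^\perp,\ \ \forall v\in\operatorname{ri}C.\tag{2}$$
So $(\operatorname{cl}D_i)\cap C^\perp$ is the face of $\operatorname{cl}D_i$ exposed by any one vector of $\operatorname{ri}C$.

The next lemma provides the test functions for the converse theorem.

**Lemma 3.2.** Suppose that $C$ is not a subspace, and let $V=\operatorname{lin}C$. There are sublinear functions $\psi,\theta:\mathbb R^n\to\mathbb R$ such that:

(a) $\{y\in V:\psi(y)\le0\}=C$ and $\{y\in V:\psi(y)<0\}=\operatorname{ri}C$;

(b) $\theta\ge0$, $\{y:\theta(y)=0\}=C$, $\partial\theta(0)\subset C^*$ and $\partial\theta(0)\cap C^\perp=\{0\}$.

*Proof.* Since $C\ne V$, the compact set $\Sigma=\{\xi\in C^*\cap V:\|\xi\|=1\}$ is nonempty. It is disjoint from $C^\perp$.

(a) Put $\psi(y)=\max_{\xi\in\Sigma}\langle\xi,y\rangle$, which on $V$ is the familiar oriented distance to $C$. The first equality is the bipolar theorem in $V$. The second follows from (2) and the continuity of $\psi$.

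(b) Fix $v\in\operatorname{ri}C$, and let $\theta$ be the support function of the compact convex set
$$\Theta=\{\xi\in C^*:\|\xi\|^2\le-\langle\xi,v\rangle\}.$$
Then $\partial\theta(0)=\Theta\subset C^*$ and $\Theta\cap C^\perp=\{0\}$. In particular, $\theta\ge0$, and $\theta=0$ on $C$.

Suppose that $\theta(y)=0$. Take $\xi\in C^*$, $\xi_0\in\Sigma$ and $\varepsilon>0$. By (2), $\langle\xi+\varepsilon\xi_0,v\rangle<0$, so a positive multiple of $\xi+\varepsilon\xi_0$ belongs to $\Theta$. Thus $\langle\xi+\varepsilon\xi_0,y\rangle\le0$. Letting $\varepsilon\to0$ gives $y\in C^{**}=C$. ∎

We now compare Definition 3.1 with the generalized Abadie, generalized Guignard and Zangwill qualifications of [3]. Of these we retain only the inclusions
$$\text{(GACQ)}\ \ C\subset\bigcap_{i}T(S^i,x_0),\qquad\text{(GGCQ)}\ \ C\subset\bigcap_i\operatorname{cl}\operatorname{co}T(S^i,x_0),\qquad\text{(ZCQ)}\ \ C\subset\operatorname{cl}Z(S^0,x_0).$$

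**Theorem 3.1.** Let $i\in I$.

1. Suppose that $s_i=3$, or that the intersection of $S^i$ with some ball centered at $x_0$ is star-shaped at $x_0$. Then (GACQ) ⇒ (ODA)$_i$ and (GGCQ) ⇒ (ODG)$_i$.
2. Suppose that $s_i=2$ and that $S^i\subset x_0+\operatorname{lin}C^i$ near $x_0$, as happens if $\operatorname{int}C^i\ne\emptyset$. Then (GACQ) ⇒ (ODA)$_i$.
3. For every type, (ZCQ) ⇒ (ODA)$_i$ ⇒ (ODG)$_i$.
4. (FC)$_i$ holds if $D_i$ is closed or if $\operatorname{int}C\ne\emptyset$.
5. (FC)$_i$ holds if, for some $v\in\operatorname{ri}C$, each of the functions $\varphi_j$ ($j\ne i$) and $Dg_j(x_0,\cdot)$ ($j\in J_0$) that vanishes at $v$ is, near $v$, a maximum of finitely many linear functions.

*Proof.* Recall that $\operatorname{ri}C\ne\emptyset$.

1. In the star-shaped case, $T(S^i,x_0)=\operatorname{cl}Z(S^i,x_0)$. So in both cases $K_i=T(S^i,x_0)$, by Proposition 2.1(a).

2. If $\dim C=\dim C^i$, then $\operatorname{ri}C$ is open in $\operatorname{lin}C^i$ and is contained in $T(S^i,x_0)$. Proposition 2.1(b) gives $\operatorname{ri}C\subset K_i$.

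3. Use $S^0\subset S^i$ and Proposition 2.1(a).

4. The first case is clear. In the second, $C^\perp=\{0\}$.

5. Any $w\in(\operatorname{cl}D_i)\cap C^\perp$ is normal to $C^i$ at $v$. Near $v$, the cone $C^i$ is described by $Dh(x_0,y)=0$ and finitely many inequalities $\langle\xi,y\rangle\le0$, where $\xi$ runs over the linear pieces that vanish at $v$. Each such $\xi$ is a subgradient at $v$ of the corresponding sublinear function, so it belongs to the corresponding set $A_j$ or $B_j$. The Farkas lemma gives $w\in D_i$. ∎

## 4. Optimality conditions under one-direction qualifications

We first state the multiplier rule, in primal and in dual form. The standing assumption of Section 2 remains in force.

**Theorem 4.1.** Let $x_0\in\operatorname{LMin}(f,S)$ and $i\in I$. Suppose that (ODA)$_i$ holds, or that $Df_i(x_0,\cdot)$ is linear and (ODG)$_i$ holds. Then:

(a) $Df_i(x_0,v)\ge0$ for all $v\in C^i$;

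(b) if (FC)$_i$ also holds, there is a multiplier vector with $\lambda_i>0$.

If these hypotheses, including (FC)$_i$, hold for every $i\in I$, there is a multiplier vector with $\lambda>0$.

*Proof.* (a) The point $x_0$ is a local minimum of $f_i$ on $S^i$. By Proposition 2.2, $\varphi_i\ge0$ on $K_i$. If $\varphi_i$ is linear, this inequality extends to $\operatorname{cl}\operatorname{co}K_i$.

Suppose that $\varphi_i$ takes a negative value on $C^i$. Lemma 3.1 gives $\dim C=\dim C^i$ and $\varphi_i<0$ on $\operatorname{ri}C$. This contradicts the qualification.

(b) By (a) and Proposition 2.3(b), there is $a\in A_i$ with $-a\in\operatorname{cl}D_i$. For $v\in C$ we have
$$0\le\langle a,v\rangle\le\varphi_i(v)\le0.$$
Hence $-a\in(\operatorname{cl}D_i)\cap C^\perp$.

Let $D=\operatorname{cone}A_i+D_i$, so that $D^*=C$. We claim that $-a\in D$. If $C$ is not a subspace, this follows from (FC)$_i$. If $C$ is a subspace, the closure of the convex set $D$ is the subspace $C^\perp$, so $D=C^\perp$ and the claim holds again.

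Write $-a=\alpha a'+d$ with $\alpha\ge0$, $a'\in A_i$ and $d\in D_i$. Then
$$\frac{a+\alpha a'}{1+\alpha}\in A_i\cap(-D_i).$$
Proposition 2.3(a) gives (b) and the last assertion. ∎

**Remark 4.1.**

(1) By parts 1 and 4 of Theorem 3.1, Theorem 4.1 contains [3, Th. 4.3]. It also contains [3, Th. 4.6], whose quasiconvexity hypotheses make the sets $S^i$ locally star-shaped at $x_0$.

(2) The cone $D$ does not depend on $i$, and $\operatorname{cl}D=C^*\supset C^\perp$. The proof therefore shows that closedness of this single cone can replace all the conditions (FC)$_i$.

(3) The proof uses only sublinearity and the inequality $\varphi_i\ge0$ on $K_i$. So the theorem also holds for locally Lipschitz $f$ and $g$, with Clarke derivatives and subdifferentials used throughout and with $K_i=T(S^i,x_0)$.

We turn to the converse. Call a function $u$ a *substitute* for $f_i$ if:

- $u$ is of type $s_i$ and has a convex derivative at $x_0$;
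- the problem obtained by putting $u$ in place of $f_i$ has a local Pareto minimum at $x_0$ and the same critical cone $C$.

This replacement does not alter $S^i$, $K_i$, $C^i$ or $D_i$.

We shall assume that $K_i\subset C^i$. For $s_i=3$, this inclusion is part of the generalized Abadie qualification as defined in [3]. It holds automatically if each of the functions $f_j$ ($j\ne i$), $g_j$ ($j\in J_0$) and $h_k$ is of type $s_i$ or of type 3. To see this, apply Proposition 2.2 on $S^i$ to $-f_j$, $-g_j$ and $\pm h_k$.

**Theorem 4.2.** Let $i\in I$ and suppose that $K_i\subset C^i$.

(a) Every substitute for $f_i$ yields a multiplier vector with $\lambda_i>0$ if and only if both (ODA)$_i$ and (FC)$_i$ hold.

(b) Suppose also that $x_0\in\operatorname{LMin}(f,S)$, that $Df_i(x_0,\cdot)$ is linear and that (FC)$_i$ holds. Then every substitute with linear derivative yields a multiplier vector with $\lambda_i>0$ if and only if (ODG)$_i$ holds.

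*Proof.* In both parts, sufficiency follows from Theorem 4.1. For necessity, consider a sublinear function $\varphi$ such that
$$\varphi\ge0\ \text{ on }K_i,\qquad\{v\in C^i:\varphi(v)\le0\}=C.\tag{3}$$
Proposition 2.2 gives a function $u$ of type $s_i$, with derivative $\varphi$, such that $u>u(x_0)$ on $S^i\setminus\{x_0\}$. This strict inequality makes $x_0$ a Pareto minimum of the modified problem, so $u$ is a substitute. By Proposition 2.3(a), it is enough to find $\varphi$ satisfying (3) and
$$\partial\varphi(0)\cap(-D_i)=\emptyset.\tag{4}$$
Note that (4) holds whenever $\varphi$ takes a negative value on $C^i$. Put $V=\operatorname{lin}C$.

(a) Suppose that (ODA)$_i$ fails. Then $K_i\subset C^i\subset V$ and $K_i\cap\operatorname{ri}C=\emptyset$. Since $0\in K_i$, the cone $C$ is not a subspace. The function $\psi$ of Lemma 3.2 satisfies (3). It is negative on $\operatorname{ri}C$, so it satisfies (4).

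Suppose now that (FC)$_i$ fails. Then $C$ is not a subspace, and there is $w\in(\operatorname{cl}D_i)\cap C^\perp$ with $w\notin D_i$. With $\theta$ from Lemma 3.2, put
$$\varphi=\theta-\langle w,\cdot\rangle.$$
Both $\theta$ and $-\langle w,\cdot\rangle$ are nonnegative on $C^i$. Both vanish on $C$, and $\theta>0$ outside $C$. As $K_i\subset C^i$, (3) follows.

If (4) failed, there would be $\xi\in\partial\theta(0)$ with $w-\xi\in D_i\subset C^*$. Since $w\in C^\perp$, we would have $-\xi\in C^*$. Together with $\xi\in C^*$, this gives $\xi\in C^\perp$, and hence $\xi=0$. Then $w\in D_i$, a contradiction.

(b) Suppose that (ODG)$_i$ fails, so that $C^i\subset V$. If $\varphi_i$ takes a negative value on $C$, then $f_i$ itself is a substitute for which no multiplier vector has $\lambda_i>0$.

Otherwise the linear function $\varphi_i$ vanishes on $V$, and thus $C=C^i\supset K_i$. Take $y\in\operatorname{ri}\operatorname{co}K_i$. Then $y\in C\setminus\operatorname{ri}C$, so there is a nonzero $\xi\in C^*\cap V$ with $\langle\xi,y\rangle=0$.

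The linear function $\varphi=\langle\xi,\cdot\rangle$ attains its maximum over $\operatorname{co}K_i$ at the relative interior point $y$. It therefore vanishes on $K_i$. So it satisfies (3), and by (2) it satisfies (4). ∎

Consequently, suppose that a condition on the triple $(K_i,D_i,C)$ guarantees $\lambda_i>0$ for objectives of type $s_i$ with convex derivative. Then it implies (ODA)$_i$ and (FC)$_i$ whenever $K_i\subset C^i$. As in the Gould–Tolle theorem, necessity refers to a class of objectives, and a particular problem may have positive multipliers without satisfying the qualification.

Theorem 4.2 treats one index at a time. For differentiable problems we can also allow conditions that link different indices. Put $T^j=T(S^j,x_0)$. The cones $C,T^1,\dots,T^p$ are precisely those that occur in (GACQ) and (GGCQ).

**Theorem 4.3.** Let $f$, $g$ and $h$ be Fréchet differentiable at $x_0\in\operatorname{LMin}(f,S)$. The following statements are equivalent.

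(a) For each $i\in I$,
$$T^i\not\subset\operatorname{lin}C\qquad\text{or}\qquad C\subset\operatorname{cl}\operatorname{co}\Big(T^i-C-\sum_{j\ne i}T^j\Big).\tag{5}$$

(b) There is a multiplier vector with $\lambda>0$ for every problem with $p$ objectives and finitely many constraints, all Fréchet differentiable at $x_0$, that has a local Pareto minimum at $x_0$ and the same cones $C,T^1,\dots,T^p$.

(c) Statement (b) holds for the problems with $C^\infty$ data.

*Proof.* In any problem as in (b), put $a_i=\nabla f_i(x_0)$. We have $T^j\subset C^j$ for all $j$. Moreover, $b=a_i$ satisfies
$$\langle b,\cdot\rangle\ge0\ \text{ on }T^i,\qquad\langle b,\cdot\rangle\le0\ \text{ on }C\cup\bigcup_{j\ne i}T^j.\tag{6}$$

(a) ⇒ (b). The first alternative in (5) gives $\dim C<\dim C^i$. By (6), the second gives $\langle a_i,\cdot\rangle\ge0$ on $C$. In either case, Lemma 3.1 shows that $\langle a_i,\cdot\rangle\ge0$ on $C^i$. The cones $D_i$ are polyhedral, hence closed, and Proposition 2.3 applies.

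(b) ⇒ (c) is clear.

(c) ⇒ (a). Take $x_0=0$ and suppose that (5) fails for an index $i$. Starting from the given problem, put $b_j=a_j$ for $j\ne i$. Choose a vector $b_i$ and a polyhedral cone $\Pi$ as follows.

- If $\langle a_i,\cdot\rangle$ takes a negative value on $C$, put $b_i=a_i$ and $\Pi=C(S)$.
- Otherwise $\langle a_i,\cdot\rangle$ vanishes on $\operatorname{lin}C\supset T^i$. Put $\Pi=\{v\in C(S):\langle a_i,v\rangle\le0\}$. Separating a point of $C$ from the closed convex cone in (5), we obtain a vector $b_i$ that satisfies (6) and takes a negative value on $C$.

In both cases $\Pi$ contains every $T^j$, and
$$\{v\in\Pi:\langle b_j,v\rangle\le0\ \ \forall j\in I\}=C.\tag{7}$$

Define the closed sets
$$M_j=\{0\}\cup\{x\in T^j:\|x\|=1/(pk+j)\text{ for some }k\in\mathbb N\}.$$
Any two of them meet only at $0$, and $T(M_j,0)=T^j$.

Every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function [8, Th. 2.29]. Choose such functions $\gamma$ and $\beta_j$, with zero sets $\bigcup_lM_l$ and $\{0\}\cup\bigcup_{l\ne j}M_l$ respectively. Their gradients vanish at $0$. Consider the objectives
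$$\tilde f_j=\langle b_j,\cdot\rangle+\beta_j,\qquad j\in I,$$
subject to $\gamma\le0$ and to the homogeneous linear constraints that define $\Pi$.

The feasible set is $\bigcup_lM_l$. On $M_l\setminus\{0\}$ we have $\tilde f_l>0$, and $\tilde f_j\le0$ for $j\ne l$. Hence $0$ is a Pareto minimum, and the sets $S^j$ of the new problem are the sets $M_j$. Its critical cone is $C$, by (7).

This problem therefore has the prescribed cones. Evaluating (1) at a vector $v\in C$ with $\langle b_i,v\rangle<0$ shows that all its multiplier vectors have $\lambda_i=0$. So (c) fails. ∎

In the following example Theorem 4.1 applies, although (GGCQ) fails, neither cone $D_i$ is closed, the constraints violate the Guignard qualification, and the minimum is not proper.

**Example 4.1.** In $\mathbb R^3$, let $x_0=0$, $y^+=\max\{y,0\}$, and
$$f_1=z+x^2-y^2,\qquad f_2=-z,$$
$$g_1=\sqrt{x^2+(y^+)^2}-x,\qquad g_2=z-(x^2-y^2)^3,\qquad g_3=y^2-4x^2.$$
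The function $g_1$ is sublinear, and $g_1\le0$ means that $x\ge0$ and $y\le0$. We obtain
$$S^1=\{-x\le y\le0,\ 0\le z\le(x^2-y^2)^3\}.$$
On this set $f_1\ge z=-f_2\ge0$, so $x_0$ is a Pareto minimum. Furthermore,
$$C=C^1=\{x\ge0,\ y\le0,\ z=0\},\qquad C^2=C(S)=\{x\ge0,\ y\le0,\ z\le0\},$$
$$T(S^1,x_0)=\{-x\le y\le0,\ z=0\}.$$

The earlier hypotheses fail for the following reasons.

1. The set $S$ lies in the closed convex cone $\{|y|\le2x\}$, which does not contain $(0,-1,0)\in C$. So (GGCQ) fails, and so does the Guignard inclusion $C(S)\subset\operatorname{cl}\operatorname{co}T(S,x_0)$.
2. We have $B_1=\{(a,b,0):(a+1)^2+b^2\le1,\ b\ge0\}$. With $e_3=(0,0,1)$, we get $D_1=\operatorname{cone}B_1+\mathbb Re_3$ and $D_2=\operatorname{cone}B_1+\mathbb R_+e_3$. The vector $(0,1,0)$ lies in the closure of both cones and belongs to neither.
3. At the feasible points $(t,-2t,-27t^6)$, $t>0$, we have $f=(-3t^2-27t^6,\,27t^6)$. The trade-off is unbounded as $t\to0^+$, so $x_0$ is not even locally proper in the sense of Geoffrion.

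Nevertheless, with $s_1=s_2=3$, (ODA)$_1$ holds with the direction $(2,-1,0)$, and (ODA)$_2$ holds because $\dim C<\dim C^2$. Since $C^\perp=\mathbb Re_3$, both conditions (FC)$_i$ hold. Theorem 4.1 gives positive multipliers, and indeed $\lambda=(1,1)$, $\mu=0$ satisfies (1).

Replacing $g_1\le0$ by $-x\le0$ and $y\le0$ produces a polynomial problem to which items 1 and 3 and Theorem 4.1 still apply. The improvement is thus strict in Maeda's setting as well.

The last example shows that the Hadamard hypothesis cannot simply be deleted from [3, Th. 4.3] while keeping the ordinary tangent cone.

**Example 4.2.** In $\mathbb R^2$, let $x_0=0$, $h=y-x^2$, $f_2=0$, and
$$f_1(x,y)=\begin{cases}x&\text{if }x\ge0,\\[2pt] x\min\{1,\,2|y-x^2|/x^2\}&\text{if }x<0.\end{cases}$$
The function $f_1$ is continuous. It coincides with $x$ on an initial segment of every ray from the origin, so $Df_1(x_0,v)=v_1$. On $S$ it equals $\max\{x,0\}$, so $x_0$ is a Pareto minimum.

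We have
$$T(S^1,x_0)=C^1=\mathbb R\times\{0\},\qquad T(S^2,x_0)=C^2=C=(-\infty,0]\times\{0\}.$$
Thus the generalized Abadie qualification holds, and the cones $D_i$ are polyhedral. Yet (1) at $v=(-1,0)$ forces $\lambda_1=0$. This agrees with Theorem 4.1: for $s_1=2$ we have $K_1=T_2(S,x_0)=\{0\}$, and (ODG)$_1$ fails.
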